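# When is Train on Validation exact? A characterization of the log-loss in binary classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Train on Validation (ToV) selects data by means of an approximate symmetry: training on $z$ lowers the loss on $z'$ by about as much as training on $z'$ lowers the loss on $z$. Existing justifications linearize a given training algorithm. We ask whether some learning algorithm, of any kind, makes the symmetry exact.

Bayesian prediction does so under the log-loss. For binary classification, we prove that no other smooth mixable proper loss admits a consistent, exactly symmetric learner with continuous predictors. Under the Brier, exponential and class-weighted logarithmic losses, every exactly symmetric learner with predictions bounded away from $0$ and $1$ is a lookup table, on any input space. We also show that the asymmetry of order $1/m^2$ left by linearization at sample size $m$ cannot be reduced by changing the algorithm, within a broad class of stable learners.

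## 1 Introduction

Selecting data for fine-tuning requires an estimate of how much each candidate example would improve the validation loss. Jain, Montanari and Sasoglu (2025) obtain all these estimates together. They train on the validation set and record the change in loss on every candidate. Their analysis relates this score to the ideal one through linearizations with errors of order $1/m^2$, where $m$ is the size of the base set. They then prove that the linearized scores agree after long training, at a strict local minimum or in linear regression. They call this relation train–validation duality.

We study whether the error is due to the algorithm or to the loss. To this end we allow every algorithm, without regard to computational cost.

An example is a pair $z=(x,y)\in\mathcal X\times\{0,1\}$, and a dataset is a finite multiset of examples. A *learner* assigns to each dataset $D$ a predictor $p_D:\mathcal X\to(0,1)$ for the probability of the label $1$. Batch gradient descent on any architecture, stopped at any time, is a learner in this sense. Given a loss $\ell$, we write $\ell_D(z)=\ell(p_D(x),y)$.

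### 1.1 Exact duality: motivation and examples

We call a learner *dual* if, for all $D,z,z'$,
$$
\ell_D(z')-\ell_{D+z}(z')=\ell_D(z)-\ell_{D+z'}(z). \tag{1}
$$
The left side is the benefit of the candidate $z$ for the validation example $z'$. The right side is the ToV score of $z$. The identity extends to validation sets of any size.

**Proposition 1.** *A learner is dual if and only if there is a function $\Phi$ on datasets with*
$$
\ell_D(z)=\Phi(D+z)-\Phi(D). \tag{2}
$$
*In that case, for $V=z_1+\dots+z_k$ let $R_D(V)=\sum_j\ell_{D+z_1+\dots+z_{j-1}}(z_j)$ be the sequential validation loss. Then*
$$
\ell_D(z)-\ell_{D+V}(z)=R_D(V)-R_{D+z}(V).
$$

Indeed, (1) says that exchanging two consecutive examples does not change the sequential loss. We can therefore set $\Phi(D)=R_\emptyset(D)$. Conversely, (2) gives both (1) and the last identity by substitution.

For the log-loss, $e^{-\Phi(D)}$ is the probability that the learner assigns to the labels of $D$. These probabilities are consistent and do not depend on the order of the examples. By de Finetti's (1938) theorem on partial exchangeability, a learner is then dual exactly when $p_D$ is the posterior mean for a prior on functions $\mathcal X\to[0,1]$. This case is classical.

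The Brier loss behaves very differently. Rescale labels to $\pm1$, and let $u,u'$ be the rescaled predictions at $x,x'$. Write $a'+c'y$ for the prediction at $x'$ after adding $(x,y)$, and $a+cy'$ for the prediction at $x$ after adding $(x',y')$. Then (1) reads
$$
(y-u)^2+(y'-a'-c'y)^2=(y'-u')^2+(y-a-cy')^2 .
$$
Comparing coefficients gives $c=c'$, $u=a+ca'$, $u'=a'+ca$ and $u^2-u'^2=a^2-a'^2$. Hence $c^2(u^2-u'^2)=0$. An example at $x$ can move the prediction at $x'$ only if the learner is exactly as confident at $x'$ as at $x$.

Section 2 identifies the corresponding obstruction for a general loss, where it constrains only small updates. Section 3 shows that it nevertheless determines the structure of the learner at every sample size. Proofs are in the appendices.

### 1.2 Related work

Influence functions (Koh and Liang, 2017) and TracIn (Pruthi et al., 2020) are symmetric in the two examples. Ko et al. (2024) use this fact to support their mirrored influence hypothesis, and leave a theory beyond small perturbations to future work. Forward-only attribution is also analyzed, to first order, in arXiv:2511.19803. Mindermann et al. (2022) and Brandfonbrener et al. (2024) use the Bayesian case of Proposition 1 for data selection. Fortini, Ladelli and Regazzini (2000) characterize exchangeability through predictive distributions, which amounts to solving (1) for the log-loss without inputs.

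The closest uniqueness result that we know is due to Fong and Holmes (2020). They consider scores $\log\int g(l(\theta,y))\,d\pi(\theta\mid D)$ built from a Gibbs posterior, and show that coherence for all priors forces $g$ to be exponential. We assume no form for the learner, and draw our conclusions from the existence of a single one. The preprint arXiv:2612.28764 studies when the state of a preconditioned gradient learner is independent of the order of the data. Our learners have that property by definition, and (1) concerns their cumulative loss.

Characterizations of the log-loss by locality (Shuford, Albert and Massengill, 1966) or by data processing (Jiao et al., 2015) need at least three labels. Ours works with two.

Two tools are borrowed. One is the mixability inequality (Vovk, 1990; Haussler, Kivinen and Warmuth, 1998). The other is to feed a learner labels drawn from its own predictions (Doob, 1949; Fong, Holmes and Walker, 2023).

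## 2 Duality for proper losses

### 2.1 Losses and their temperature

We use the standard representation of a smooth strictly proper loss (Shuford et al., 1966):
$$
\partial_p\ell(p,1)=-\frac{\tau(p)}{p},\qquad \partial_p\ell(p,0)=\frac{\tau(p)}{1-p}. \tag{3}
$$
Throughout, $\tau:(0,1)\to(0,\infty)$ is $C^\infty$. We call it the *temperature*. It is constant on an interval exactly when $\ell$ is a multiple of the log-loss there, up to a constant for each label. Such constants do not affect (1). The loss is *mixable* when $\tau$ is bounded.

| Loss | $\tau(p)$ |
|---|---|
| Logarithmic | $1$ |
| Brier | $2p(1-p)$ |
| Spherical | $p(1-p)\,(p^2+(1-p)^2)^{-3/2}$ |
| Exponential | $\frac12(p(1-p))^{-1/2}$ |
| Logarithmic with class weights $w_0,w_1$ | $w_0w_1/(w_1p+w_0(1-p))$ |

In the last row, the model's output is parametrized as $w_1p/(w_1p+w_0(1-p))$. This row includes the token-averaged loss of Jain et al., for a model that chooses between two responses of lengths $1/w_0$ and $1/w_1$.

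### 2.2 A local obstruction

Fix $D$ and two inputs $x,x'$, and set $p=p_D(x)$ and $p'=p_D(x')$. For $z=(x,y)$ and $z'=(x',y')$, denote the left side of (1) by $S_{yy'}$ and the right side by $\Upsilon_{yy'}$. We write $\|\cdot\|$ for the largest absolute entry of these $2\times2$ matrices.

**Proposition 2.** *For every compact interval $I\subset(0,1)$ there is $C=C(\ell,I)$ such that, for every learner, whenever $p,p'\in I$,*
$$
|\tau(p)-\tau(p')|\,\|S\|^2\le C\big(\|S-\Upsilon\|+|p-p'|\,\|S\|^3\big). \tag{4}
$$

For a dual learner, a small nonzero influence can therefore pass only between inputs of nearly equal temperature.

## 3 Main results

We call a learner *bounded* if all its predictions lie in one compact subset of $(0,1)$. We call it *continuous* if each $p_D$ is continuous on $\mathcal X$. No uniformity in $D$ is required of the continuity.

### 3.1 Continuous predictors

**Theorem 1.** *Assume that $\mathcal X$ is connected and that $\tau$ is not constant on any interval. Then every bounded, continuous, dual learner satisfies one of the following.*

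*(i) It ignores the data: $p_D=p_\emptyset$ for all $D$.*

*(ii) It ignores the inputs: $p_D(x)$ depends only on the two label counts of $D$.*

The theorem covers every real-analytic loss of the form (3) with nonconstant temperature. Its assumption on $\tau$ is sharp. If $\tau$ is constant on an interval, any Bayesian mixture of continuous predictors with values in that interval is dual. Learners of type (ii) that do respond to the data exist for every loss (Appendix G).

The next result removes boundedness. Let $D_m$ consist of $m$ independent examples.

**Theorem 2.** *Assume that $\mathcal X$ is connected, that the loss is mixable, and that $\tau$ is not constant on any subinterval of an open interval $I\subseteq(0,1)$. Consider a continuous dual learner. Let $\mathsf P,\tilde{\mathsf P}$ be finitely supported distributions, each giving positive mass to $(x,0)$ and $(x,1)$. Suppose that $p_{D_m}(x)$ converges in probability to $r$ under $\mathsf P$ and to $\tilde r$ under $\tilde{\mathsf P}$, where $r\neq\tilde r$ lie in $I$. Then, under $\mathsf P$,*
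$$
\sup_{x'\in\mathcal X}|p_{D_m}(x')-r|\to0\quad\text{in probability}.
$$

Thus whatever the learner concludes at $x$, it concludes everywhere, regardless of the labels seen elsewhere.

Call a learner *consistent* if, for every finitely supported distribution with conditional label probabilities in $(0,1)$, its predictions on the support converge in probability to those probabilities.

**Corollary.** *Let $\mathcal X\subseteq\mathbb R^d$ be connected and have more than one point. A mixable loss admits a consistent, continuous, dual learner if and only if it is the log-loss, up to scale and a constant for each label.*

If $\tau$ is not constant, choose $I$ on which $\tau'\ne0$. Then apply Theorem 2 to two distributions on the same two inputs, with label probabilities $(r,\tilde r)$ and $(\tilde r,r)$. For the converse, take Gaussian process classification with a Gaussian kernel and a logistic link. Its prior has a positive density on the values at any finite set of inputs, so it is consistent.

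### 3.2 Arbitrary inputs

Continuity has no content for discrete inputs such as text. The next theorem dispenses with it. It covers the last four rows of the table, with $w_0\ne w_1$.

**Theorem 3.** *Let $\mathcal X$ be any set. Assume one of the following.*

*(A) $\tau'$ never vanishes.*

*(B) $\tau(p)=\tau(1-p)$, and $\tau'$ vanishes only at $1/2$.*

*Consider a bounded dual learner. If, for some dataset, adding an example at $x$ changes the prediction at $x'$, then either $p_D(x')=p_D(x)$ for all $D$, or (B) holds and $p_D(x')=1-p_D(x)$ for all $D$.*

The learner is therefore a lookup table. The relation in the conclusion divides $\mathcal X$ into cells that do not depend on the data, and no example affects a cell other than its own. By (2), examples within a cell are interchangeable, after flipping labels where the prediction is mirrored. So the prediction in a cell depends only on the label counts in that cell.

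### 3.3 Approximate duality

Let inputs have law $\nu$. Under $\mathsf P_\theta$, $\theta\in[0,1]$, let the label probability be $(1-\theta)q_0(x)+\theta q_1(x)$, for given measurable $q_0,q_1:\mathcal X\to[0,1]$. Let $X,X'\sim\nu$ be independent of each other and of the data. For a measurable learner, the response to the change of labels is
$$
\Lambda=\big|\mathsf E_1\,p_{D_{m+1}}(X')-\mathsf E_0\,p_{D_{m+1}}(X')\big|.
$$

**Theorem 4.** *Let $I\subset(0,1)$ be a compact interval on which $\tau'\ne0$. There exist $\delta,c>0$, depending only on $\ell$ and $I$, with the following property. Suppose that under every $\mathsf P_\theta$, with probability at least $1-\Lambda/(2m+2)$:*

*(i) $p_{D_m}$ takes values in $I$;*

*(ii) $\|S\|\le\delta$ at $D_m$ for all pairs of inputs;*

*(iii) given $D_m$, the law of $p_{D_m}(X)$ has a density bounded by $B$.*

*Then for some $\theta$, with $S$ and $\Upsilon$ evaluated at $(D_m,X,X')$,*
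$$
\big(\mathsf E_\theta\|S-\Upsilon\|^2\big)^{1/2}\ge\frac{c\,\Lambda^2}{B\,m^2}.
$$

Condition (iii) excludes lookup tables. The order $1/m^2$ is attained. Take the Brier loss and the model $\psi(x)+\beta$, with $\psi$ valued in $[0.1,0.4]$ and $\psi(X)$ uniform. At sample sizes $m$ and $m+1$, fit $\beta$ by least squares with penalty $19m\beta^2$. For $q_0=0$, $q_1=1$ and large $m$, the assumptions hold with $\Lambda\ge1/20$, and
$$
S_{yy'}-\Upsilon_{yy'}=\frac{(y'-p')^2-(y-p)^2}{(20m+1)^2}.
$$

## References

- D. Brandfonbrener, H. Zhang, A. Kirsch, J. R. Schwarz and S. Kakade. CoLoR-Filter: Conditional loss reduction filtering for targeted language model pre-training. *NeurIPS*, 2024.
- N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- B. de Finetti. Sur la condition d'équivalence partielle. *Actualités Scientifiques et Industrielles* 739, 1938.
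- J. L. Doob. Application of the theory of martingales. In *Le Calcul des Probabilités et ses Applications*, CNRS, 1949.
- E. Fong and C. Holmes. On the marginal likelihood and cross-validation. *Biometrika* 107, 2020.
- E. Fong, C. Holmes and S. G. Walker. Martingale posterior distributions. *J. Royal Statistical Society B* 85, 2023.
- S. Fortini, L. Ladelli and E. Regazzini. Exchangeability, predictive distributions and parametric models. *Sankhyā A* 62, 2000.
- D. Haussler, J. Kivinen and M. Warmuth. Sequential prediction of individual sequences under general loss functions. *IEEE Trans. Information Theory* 44, 1998.
- A. Jain, A. Montanari and E. Sasoglu. Train on Validation (ToV): Fast data selection with applications to fine-tuning. arXiv:2510.00386, 2025.
- J. Jiao, T. Courtade, K. Venkat and T. Weissman. Justification of logarithmic loss via the benefit of side information. *IEEE Trans. Information Theory* 61, 2015.
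- M. Ko, F. Kang, W. Shi, M. Jin, Z. Yu and R. Jia. The mirrored influence hypothesis: Efficient data influence estimation by harnessing forward passes. *CVPR*, 2024.
- P. W. Koh and P. Liang. Understanding black-box predictions via influence functions. *ICML*, 2017.
- S. Mindermann et al. Prioritized training on points that are learnable, worth learning, and not yet learnt. *ICML*, 2022.
- G. Pruthi, F. Liu, S. Kale and M. Sundararajan. Estimating training data influence by tracing gradient descent. *NeurIPS*, 2020.
- E. Shuford, A. Albert and H. Massengill. Admissible probability measurement procedures. *Psychometrika* 31, 1966.
- V. Vovk. Aggregating strategies. *COLT*, 1990.
- *Scalable data attribution via forward-only test-time inference.* arXiv:2511.19803, 2025.
- *Order-invariant online learning forces an exponential family.* arXiv:2612.28764, 2026.

## A Proof of Proposition 2

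Constants in this proof depend only on $\ell$ and $I$. Put $\Delta=\|S-\Upsilon\|$ and fix a small $\delta>0$. If $\|S\|\ge\delta$, then (4) holds because $\tau$ is Lipschitz on $I$. If $\|S\|<\delta\le\Delta$, it holds because its left side is bounded. So assume $\|S\|,\Delta<\delta$.

Define $\phi_p$ near $0$ by
$$
\phi_p\big(\ell(p,0)-\ell(r,0)\big)=\ell(p,1)-\ell(r,1).
$$
The map $(p,b)\mapsto\phi_p(b)$ is smooth near $I\times\{0\}$. With $\alpha_p=-(1-p)/p$, Eq. (3) gives
$$
\phi_p(0)=0,\qquad\phi_p'(0)=\alpha_p,\qquad\phi_p''(0)=\frac{\alpha_p(1-\alpha_p)}{\tau(p)}.
$$
Let $\Gamma=\phi_p\circ\phi_{p'}-\phi_{p'}\circ\phi_p$. It vanishes identically when $p=p'$, so $\Gamma'''=O(|p-p'|)$. Taylor's formula yields
$$
\Gamma(b)=\frac{b^2}{2}\,\alpha_p(1-\alpha_p)\,\alpha_{p'}(1-\alpha_{p'})\Big(\frac1{\tau(p')}-\frac1{\tau(p)}\Big)+O(|p-p'|\,|b|^3). \tag{5}
$$

By definition, $S_{y1}=\phi_{p'}(S_{y0})$ and $\Upsilon_{1y'}=\phi_p(\Upsilon_{0y'})$. Taking $b=S_{00}$, we get $S_{01}=\phi_{p'}(b)$ and $S_{10}=\phi_p(b)+O(\Delta)$, and then
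$$
S_{11}=\phi_{p'}(\phi_p(b))+O(\Delta),\qquad \Upsilon_{11}=\phi_p(\phi_{p'}(b))+O(\Delta).
$$
Hence $|\Gamma(b)|\le C\Delta$ and $\|S\|^2\le C(b^2+\Delta)$. Together with (5), these give (4). ∎

## B Repeated examples at one input

In this appendix the learner is dual, and its predictions lie in an open interval $J$ on which $\tau\le1/\gamma$ for some $\gamma>0$. For a mixable loss we may take $J=(0,1)$. For a bounded learner we take $J$ slightly larger than a compact interval containing the predictions.

By (3), $\ell$ is bounded below on $J$, so we may assume $\ell\ge0$ there. Then $\Phi$ is nondecreasing under inclusion. We extend $\ell$ to $\bar J$ by monotone limits. Since $\ell(\cdot,0)$ is strictly increasing and $\ell(\cdot,1)$ strictly decreasing,
$$
\ell(p,y)\le\ell(r,y)\ \text{ for both } y\quad\Longrightarrow\quad p=r. \tag{6}
$$
The excess risk
$$
d(p,r)=\mathbb E_{Y\sim p}[\ell(r,Y)-\ell(p,Y)]=\int_p^r\frac{(s-p)\,\tau(s)}{s(1-s)}\,ds
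$$
is bounded away from zero when $|p-r|$ is. We also have the mixability inequality
$$
\mathbb E_{Y\sim p}\,e^{-\gamma[\ell(r,Y)-\ell(p,Y)]}\le1\qquad(p,r\in J). \tag{7}
$$
To check it, write $\Delta_y=\ell(r,y)-\ell(p,y)$. The derivative of the left side in $r$ is
$$
\gamma\tau(r)\Big[\frac pr e^{-\gamma\Delta_1}-\frac{1-p}{1-r}e^{-\gamma\Delta_0}\Big].
$$
For $r>p$, Eq. (3) shows that the first term in the bracket is at most $1$ and the second at least $1$. For $r<p$ the reverse holds. So the maximum is at $r=p$.

**Notation.** Fix an input $x$ and put $e_y=(x,y)$. We identify $n\in\mathbb N^2$ with the dataset at $x$ that has these label counts. A *path* is a sequence $(n_t)$ that starts at $0$, has steps $e_0$ or $e_1$, and uses each step infinitely often. It *has limit $q$ over $D$* if $p_{D+n_t}(x)\to q$.

Under $\mathbb P_D$, let $(N_t)$ be the Markov chain from $0$ whose next step is $e_1$ with probability $p_{D+N_t}(x)$, and $e_0$ otherwise. For another dataset $E$, put
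$$
U(n)=\Phi(E+n)-\Phi(D+n).
$$
Then
$$
U(n+e_y)-U(n)=\ell(p_{E+n}(x),y)-\ell(p_{D+n}(x),y). \tag{8}
$$
By (7), $e^{-\gamma U(N_t)}$ is a nonnegative supermartingale under $\mathbb P_D$. It converges almost surely, and
$$
e^{-\gamma U(0)}\ge\mathbb E_D\lim_t e^{-\gamma U(N_t)}. \tag{9}
$$

**Lemma 1.** *Under $\mathbb P_D$, almost surely, $p_{D+N_t}(x)$ converges to some $Q\in\bar J$, and $p_{E+N_t}(x)\to Q$ for every $E\subseteq D$. On $\{Q\in J\}$, the chain is almost surely a path. Moreover,*
$$
\mathbb E_{D+e_y}\ell(Q,y)\le\ell(p_D(x),y)\le\mathbb E_D\,\ell(Q,y). \tag{10}
$$
*In particular, $\ell(p_{D+e_y}(x),y)\le\ell(p_D(x),y)$.*

*Proof.* For $E=D+e_y$ we have $U(n)=\ell(p_{D+n}(x),y)$. The convergence of $e^{-\gamma U(N_t)}$ gives $Q$. Eq. (9) and Jensen's inequality give the right half of (10). By the martingale law of large numbers, the frequency of the label $1$ also tends to $Q$. So both steps occur infinitely often when $Q\in J$.

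For $E\subseteq D$, the process $-U(N_t)$ is nonnegative and has conditional drift $-d(p_{D+N_t}(x),p_{E+N_t}(x))$. These drifts are therefore almost surely summable, and $p_{E+N_t}(x)\to Q$.

Apply this with $(D+e_y,D)$ in place of $(D,E)$. Under $\mathbb P_{D+e_y}$, the process $\ell(p_{D+N_t}(x),y)$ is a nonnegative supermartingale with limit $\ell(Q,y)$. Fatou's lemma gives the left half of (10). The last claim combines the right half at $D+e_y$ with the left half at $D$. ∎

Call a sequence of datasets $(D_t)$ *flat with limit $q\in J$* if $p_{D_t+v}(x)\to q$ for every $v\in\mathbb N^2$.

**Lemma 2.**

*(a) If a path has limit $q\in J$ over $D$, then $(D+n_t)$ is flat with limit $q$.*

*(b) Let $(D_t)$ be flat with limit $q$. If $E_t\supseteq D_t$ and $\Phi(E_t)-\Phi(D_t)$ is bounded, then $p_{E_t}(x)\to q$.*

*(c) For a bounded learner, the conclusion of (b) holds whenever $E_t$ and $D_t$ differ by a bounded number of examples. In particular, the limit of a path does not depend on $D$.*

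*Proof.* (a) With $E=D+n_t$, duality gives
$$
\ell_E(e_1)-\ell_{E+e_0}(e_1)=\ell_E(e_0)-\ell_{E+e_1}(e_0).
$$
One of $E+e_0$ and $E+e_1$ is $D+n_{t+1}$, so the common value tends to zero. Thus the path has limit $q$ over both $D+e_0$ and $D+e_1$. Now induct on the size of $v$.

(b) Let $M$ be the bound. By the last claim of Lemma 1 and the monotonicity of $\Phi$, for each fixed $L$,
$$
L\,\ell(p_{E_t}(x),y)\ge\Phi(E_t+Le_y)-\Phi(E_t)\ge\Phi(D_t+Le_y)-\Phi(D_t)-M.
$$
The right side tends to $L\,\ell(q,y)-M$. Letting $L\to\infty$ gives $\liminf_t\ell(p_{E_t}(x),y)\ge\ell(q,y)$ for both $y$. Hence $p_{E_t}(x)\to q$.

(c) All losses are now bounded, so the same display holds for a suitable $M$. ∎

**Lemma 3.** *The value $U(n)$ is a convex combination of $U(n+e_0)$ and $U(n+e_1)$ with positive weights. If $U$ is constant along a path from time $t_0$ on, it is constant on $n_{t_0}+\mathbb N^2$. For a bounded learner, the weights are bounded away from zero, and such a $U$ is constant on all of $\mathbb N^2$.*

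*Proof.* By (3), (8) and Cauchy's mean value theorem, the two increments of $U$ either both vanish or have ratio $-(1-r)/r$, for some $r$ between the two predictions. This proves the claims about the weights. In particular, if two of the three values agree, so does the third.

Subtract the constant. Suppose $U$ vanishes at all points of $n_{t_0}+\mathbb N^2$ with total count $t$. Any two adjacent points of this quadrant with total count $t+1$ are the successors of one such point. The zero at $n_{t+1}$ therefore spreads to all of them. By induction, $U$ vanishes on the quadrant.

For a bounded learner, $U$ is bounded. If it vanishes on $k+e_0+\mathbb N^2$, then $|U(k+je_1)|\le\rho\,|U(k+(j+1)e_1)|$ for all $j\ge0$, with a fixed $\rho<1$. So it vanishes on $k+\mathbb N^2$. The same holds with the labels exchanged, and finitely many such steps reach the origin. ∎

The next lemma shows that a value at the wrong temperature eventually becomes a barrier, for all inputs at once.

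**Lemma 4.** *Let a path have limit $q\in J$ over $D$, and write $f_t=p_{D+n_t}$. Let $a\in J$ satisfy $\tau(a)\neq\tau(q)$. There is $t_0$ such that, for all $t\ge t_0$ and all $x'\in\mathcal X$, if $a$ lies in the closed interval between $f_t(x')$ and $f_{t+1}(x')$, then both equal $a$.*

*Proof.* Otherwise there are violating inputs $x'_t$ along a subsequence. Let $y'_t=1$ if $f_t(x'_t)\ge a$, and $y'_t=0$ otherwise. Then $\ell(f_t(x'_t),y'_t)\le\max_y\ell(a,y)$, so Lemma 2 applies to $E_t=D+n_t+(x'_t,y'_t)$. For the matrices at $(D+n_t,x,x'_t)$, it gives
$$
S_{yy'_t}=\Upsilon_{yy'_t}\to0\qquad(y=0,1).
$$
Since $a$ lies between $f_t(x'_t)$ and $f_{t+1}(x'_t)$, strict monotonicity of the loss forces $f_t(x'_t)\to a$. The predictions at $x'_t$ after adding $e_0$ or $e_1$ then tend to $a$ as well, so $\|S\|\to0$. But $S\ne0$, and (4) yields $\tau(a)=\tau(q)$, a contradiction. ∎

**Lemma 5.** *Let $\mathcal X$ be connected and the learner continuous. Assume that $\tau$ is not constant on any subinterval of an open interval $I\subseteq J$, and that two paths have distinct limits in $I$ over $\emptyset$. Then, for every $D$ and every path with limit $q\in I$ over $D$, we have $p_{D+n_t}\to q$ uniformly on $\mathcal X$.*

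*Proof.* Suppose first that a second path $(\tilde n_t)$ has a limit $\tilde q\in I\setminus\{q\}$ over $D$. Put $f_t=p_{D+n_t}$ and $\tilde f_t=p_{D+\tilde n_t}$. Choose $a<q<b$ arbitrarily close to $q$, with $\tau(a),\tau(b)\ne\tau(q)$. Choose $\tilde a<\tilde q<\tilde b$ in the same way, with $[a,b]$ and $[\tilde a,\tilde b]$ disjoint.

Take $t_0$ so large that Lemma 4 applies to all four endpoints and that $x$ belongs to the closed set
$$
G=\{x':\ f_{t_0}(x')\in[a,b],\ \ \tilde f_{t_0}(x')\in[\tilde a,\tilde b]\}.
$$
For $x'\in G$, Lemma 4 keeps $f_t(x')$ in $[a,b]$ and $\tilde f_t(x')$ in $[\tilde a,\tilde b]$ for all $t\ge t_0$.

Suppose that $x'\in G$ and $f_{t_0}(x')=a$. By Lemma 4, $f_t(x')=a$ for all $t\ge t_0$. Lemma 3, with $E=D+(x',1)$, gives $p_{D+n}(x')=a$ on $n_{t_0}+\mathbb N^2$. The second path eventually enters this quadrant, which contradicts $\tilde f_t(x')\in[\tilde a,\tilde b]$. The other three endpoints are excluded likewise.

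Thus $G$ is also defined by strict inequalities, and is open. So $G=\mathcal X$, and $f_t\to q$ uniformly.

It remains to show that two paths have distinct limits in $I$ over every $D$. This holds for $\emptyset$. If it holds for $D$, the convergence just proved bounds $\ell_{D+n_t}(z)$ along both paths, for any $z$. By Lemma 2, these paths have the same limits over $D+z$. ∎

## C Proof of Theorem 1

Call $x$ *active* if two paths at $x$ have distinct limits over $\emptyset$. The learner is bounded, so all limits lie in $J$.

If $x$ is not active, Lemma 1 shows that $Q$ equals one constant $q$ under every $\mathbb P_D$. By (10) and (6), $p_D(x)=q$ for all $D$. This step uses neither continuity nor the assumption on $\tau$. If no input is active, we obtain (i).

Now let $x$ be active, and fix $D,x',y$. Under $\mathbb P_{D+e_y}$, the chain has limit $Q$ over $D$, by Lemma 1. Lemma 5 with $I=J$ gives
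$$
\Phi(D+(x',y)+N_t)-\Phi(D+e_y+N_t)=\ell(p_{D+N_t}(x'),y)-\ell(p_{D+N_t}(x),y)\to0 .
$$
By (9), $\ell(p_D(x'),y)\le\ell(p_D(x),y)$. This holds for both $y$, so $p_D(x')=p_D(x)$ by (6).

Consequently $\Phi(D+(x',y))$ does not depend on $x'$. Hence $\Phi$, and with it the learner, depends only on the label counts. ∎

## D Proof of Theorem 2

Take $J=(0,1)$. The law of $D_m+e_y$ has density $K_y/((m+1)\mathsf P(e_y))$ with respect to the law of $D_{m+1}$, where $K_y$ counts the copies of $e_y$. This density tends to $1$ in $L^1$, so the total variation distance between the two laws tends to zero. It follows that $p_{D_m+e_y}(x)\to r$ in probability. It also follows that it suffices to prove the claim for $D_m^+=D_m+e_0+e_1$.

The left half of (10) gives $\mathbb E_{D_m^+}\ell(Q,y)\le\ell(p_{D_m+e_{1-y}}(x),y)$. Averaging over $y\sim r$, we get
$$
\mathbb E_{D_m^+}\,d(r,Q)\to0\quad\text{in probability}. \tag{11}
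$$
By Lemma 1, there are therefore paths whose limits over $\emptyset$ are arbitrarily close to $r$. The same is true for $\tilde r$, so Lemma 5 applies.

Use (9) with $D=D_m^+$ and $E=D_m^++(x',y)$. By Lemma 5,
$$
\inf_{x'}\,e^{-\gamma\ell(p_{D_m^+}(x'),\,y)}\ge\mathbb E_{D_m^+}\big[e^{-\gamma\ell(Q,y)}\mathbf 1\{Q\in I\}\big].
$$
By (11), the right side tends to $e^{-\gamma\ell(r,y)}$ in probability. The case $y=1$ gives $\inf_{x'}p_{D_m^+}(x')\ge r-o_P(1)$. The case $y=0$ gives $\sup_{x'}p_{D_m^+}(x')\le r+o_P(1)$. ∎

## E Proof of Theorem 3

We may assume $x\ne x'$. Write $S_D$ for the matrix at $(D,x,x')$. By duality, $S_D=0$ means both that examples at $x$ leave the prediction at $x'$ unchanged and that the reverse holds. By Lemma 3, it suffices to check this for one label.

Suppose $S_{D_*}\ne0$. Neither input then has a constant prediction, so both are active (Appendix C). Fix paths $(n_t),(\tilde n_t)$ at $x$ with limits $q\neq\tilde q$, named so that $\tau'(q)\ne0$. By Lemma 2(c), they have these limits over every dataset. Below, $\sigma$ denotes the identity or, in case (B), possibly the map $p\mapsto1-p$.

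**Step 1: $p_{D+e_0}(x)\ne p_{D+e_1}(x)$ for every $D$.** Suppose both equal $r$, and put $D^+=D+e_0+e_1$. By (10), $\mathbb E_{D^+}d(r,Q)\le0$. So $Q=r$ almost surely under $\mathbb P_{D^+}$. The chain visits each $n$ with positive probability, so the same holds under every $\mathbb P_{D^++n}$. By (10) and (6), $p_{D^++n}(x)=r$ for all $n$. This contradicts $q\ne\tilde q$.

**Step 2: a dichotomy over each dataset.** We claim that for each $D$, either $S_{D+n}=0$ for all $n$, or there is $\sigma_D$ with
$$
p_{D+n}(x')=\sigma_D\big(p_{D+n}(x)\big)\quad\text{for all }n. \tag{12}
$$
In the second case, Step 1 gives $S_{D+n}\ne0$ for all $n$.

If $p_{D+n_t}(x')$ is eventually constant, Lemma 3 gives the first case. Otherwise $S_{D+n_t}\ne0$ infinitely often. By Lemma 2(c) and duality, $S_{D+v+n_t}\to0$ for each $v$. By Lemma 4, $p_{D+n_t}(x')$ converges, since the admissible values of $a$ are dense in $J$. By (4), its limit has temperature $\tau(q)$, so the limit is $\sigma(q)$ for some $\sigma$.

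In case (B), flipping labels and predictions at $x'$ preserves duality. We may therefore assume that the limit is $q$. Since $\tau'(q)\ne0$, Eq. (4) now shows the following for large $t$. At $D+n_t$ and at each of its successors $D+n_t+e_y$, either $S=0$ or the predictions at $x$ and $x'$ coincide.

Suppose $S_{D+n_t}=0$ at such a time. The two successors then make the same prediction at $x'$, but different predictions at $x$ by Step 1. So $S=0$ at one of them. The prediction at $x'$ is thus still the same at $D+n_t+e_0+e_1$, and so $S=0$ at the other successor too. By induction $S$ vanishes along the rest of the path, which we excluded.

The two predictions therefore coincide for all large $t$. Lemma 3, applied to the datasets $D+(x',1)$ and $D+e_1$, gives (12).

**Step 3: $S_E\ne0$ for every $E$.** Step 2 applies with $x$ and $x'$ exchanged as well. Hence adding examples at either input never changes whether $S$ vanishes.

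Suppose $S_E=0$, and let $(n'_t)$ be a path at $x'$ with limit $r$. Over $E$ the two inputs do not interact. So $(E+n_t+n'_t)$ is flat at $x$ with limit $q$, and flat at $x'$ with limit $r$. By Lemma 2(c), the predictions at $(x,x')$ for $D_*+n_t+n'_t$ tend to $(q,r)$. In the same way, those for $D_*+\tilde n_t+n'_t$ tend to $(\tilde q,r)$.

By (12), the two coordinates are related by the same isometry $\sigma_{D_*+n'_t}$ in both cases. This forces $q=\tilde q$, a contradiction.

**Step 4: $\sigma_D$ does not depend on $D$.** Only case (B) needs an argument, and there $q\neq1/2$. Fix any input $x''$. By Lemma 3 at $x''$, the value $\ell(p_{D+n_t}(x'),1)$ is a convex combination of its values after adding $(x'',0)$ and $(x'',1)$, with weights bounded away from zero. By (12), all three values converge to points of the two-element set $\{\ell(q,1),\ell(1-q,1)\}$. The three limits must therefore agree, so $\sigma_{D+(x'',y)}=\sigma_D$. Eq. (12) with $n=0$ completes the proof. ∎

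## F Proof of Theorem 4

Constants depend only on $\ell$ and $I$. Let $\mathcal G$ be the event that (i)–(iii) hold. If $\delta$ is small enough, Eqs. (3) and (4) give, on $\mathcal G$,
$$
|p_{D_m+(x,y)}(x')-p_{D_m}(x')|\le C\|S\|,\qquad |p-p'|\,\|S\|^2\le C\|S-\Upsilon\|.
$$
Differentiating the law of each label in turn, we get
$$
\frac{d}{d\theta}\,\mathsf E_\theta\,p_{D_{m+1}}(X')=(m+1)\,\mathsf E_\theta\Big[(q_1-q_0)(X)\big(p_{D_m+(X,1)}(X')-p_{D_m+(X,0)}(X')\big)\Big].
$$
By the mean value theorem, this has absolute value $\Lambda$ for some $\theta$. The complement of $\mathcal G$ contributes at most $\Lambda/2$. Hölder's inequality then gives
$$
\frac{\Lambda}{m+1}\le C\,\mathsf E_\theta\big[\|S\|\mathbf 1_{\mathcal G}\big]\le C\big(\mathsf E_\theta\|S-\Upsilon\|^2\big)^{1/4}\big(\mathsf E_\theta[|p-p'|^{-2/3}\mathbf 1_{\mathcal G}]\big)^{3/4}.
$$
On $\mathcal G$, the conditional probability that $|p-p'|\le s$ is at most $2Bs$. So the last expectation is at most $3(2B)^{2/3}$. Squaring and rearranging proves the claim. ∎

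## G A dual learner that uses only the labels

We show that case (ii) of Theorem 1, and the lookup tables of Theorem 3, include learners that respond to the data. The construction is the usual minimax backward induction for prediction with expert advice (Cesa-Bianchi and Lugosi, 2006).

Fix $r_0<r_1$, and choose $\gamma$ so that (7) holds on $[r_0,r_1]$. Let $L_j(n)$ be the total loss of the constant prediction $r_j$ on the label counts $n$. Define
$$
(\mathsf TF)(n)=\min_{r\in[r_0,r_1]}\mathbb E_{Y\sim r}\big[F(n+e_Y)-\ell(r,Y)\big].
$$
This operator is monotone, and it commutes with shifts and with adding constants. With $h(r)=\ell(r,1)-\ell(r,0)$, it therefore preserves the property
$$
h(r_1)\le F(n+e_1)-F(n+e_0)\le h(r_0)\quad\text{for all }n. \tag{13}
$$
The function $F_+=\min_jL_j$ satisfies (13), and $\mathsf TF_+\le F_+$ because $\mathsf TL_j=L_j$. The function $F_-=-\gamma^{-1}\log\sum_je^{-\gamma L_j}$ lies below $F_+$. It satisfies $\mathsf TF_-\ge F_-$, by Jensen's inequality and (7). Hence $\mathsf T^kF_+$ decreases to a fixed point $\Phi$ that lies between $F_-$ and $F_+$ and satisfies (13).

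By (13), there are $p_n\in[r_0,r_1]$ and $c_n$ with $\Phi(n+e_y)=\ell(p_n,y)+c_n$ for both $y$. Then
$$
\Phi(n)=(\mathsf T\Phi)(n)=c_n+\min_rd(r,p_n)=c_n,
$$
so (2) holds. Finally, $\Phi$ is within $\gamma^{-1}\log2$ of $F_+$, so it is not affine. Thus $p_n$ is not constant.

## H Limitations

Our results concern two labels, and the Corollary does not extend verbatim to more. Split three labels into two groups and use the loss $-\log p(\text{group})-2\log p(y\mid\text{group})$. It is strictly proper and is not a multiple of the log-loss. Yet two independent Bayesian classifiers, one for each term, form a dual learner. We do not know whether nested log-losses of this kind are the only exceptions.

Theorems 1 and 3 require predictions bounded away from $0$ and $1$, and Theorem 2 replaces this by mixability. Unbounded learners under non-mixable losses are not classified. Our learners are also functions of the unordered dataset. This includes predictions averaged over random orderings, but not a single run of stochastic gradient descent.

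Finally, these results do not show that ToV ranks examples poorly. Influences are typically of order $1/m$, so the unavoidable error in Theorem 4 is of relative order $1/m$.
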